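# THE ORDER OF LOCALISED APPROXIMATION BY NEURAL NETWORKS IN $L^p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

We show that localised approximation of the Sobolev class $V^{1,p}([-1,1]^s)$ to accuracy $1/n$ by neural networks with one hidden layer has order $n^{s+2s/p-1}$ for $2<p\leqslant s$ and, up to a power of $\log n$, order $n^{s+(s-1)/(p-1)}$ for $s<p<\infty$. The lower bounds allow every neuron its own activation function, and the usual activation functions attain the upper bounds. We also find the order for several families of generalised translation networks, including all those in dimension three. In dimension four a smaller exponent appears, which comes from the two rulings of a quadric.

## 1. Introduction

A spline approximates a function with small support by using only the few basis functions near that support. Chui, Li and Mhaskar [**5, 6**] asked what it costs a network with one hidden layer to do the same. In their formulation, a target whose support has diameter $\Delta$ must be approximated to accuracy $1/n$ with $(\Delta^s+n^{-s})t$ neurons, and the problem is to find the least possible $t$. Splines achieve $t\asymp n^s$. For networks, [**6**] gives the lower bound $n^s\log n$ and states the upper bound $n^{s+\delta}$ for every $\delta>0$. Hahm and Hong [**12**] state both bounds in $L^p$ for generalised translation networks, whose neurons depend on $d$ linear forms.

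The following picture suggests that the cost is higher. If a bump of width $1/n$ is built from $m$ neurons, each neuron leaves a streak of height $1/m$ and volume $n^{-d}$. Disjoint streaks are smaller than the bump in $L^p$ only if $m\gtrsim n^{(s-d)/(p-1)}$. Streaks that are orthogonal in $L^2$ require $m\gtrsim n^{2s/p-d}$. This is not a proof, because streaks may cancel. The directions can cluster, the coefficients can be huge, and the activation functions are arbitrary.

In this paper, we prove that the picture gives the correct exponent for ordinary networks ($d=1$) for all $2<p<\infty$, and for several families with $d>1$. We also prove that it gives the wrong exponent for $s=4$, $d=2$, $p\geqslant4$, and we find the right one. For all $d<s$ and $2<p<\infty$, localisation costs a positive power of $n$ beyond $n^s$. Hence the bound $n^{s+\delta}$ fails in this range. The gap in [**12**, Theorem 3.1] is that an approximation of a B-spline, valid on $[-1,1]^s$, is evaluated on a cube of side $2n$.

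Without localisation, the order of approximation by sums of ridge functions is known from Maiorov [**15**] and Geuchen, Salanevich, Schavemaker and Voigtlaender [**9**]. Lower bounds for radial targets in $L^2$ were obtained by Konovalov, Leviatan and Maiorov [**13**], and by Eldan and Shamir [**8**], who used the thin Fourier support of a network. Such $L^2$ arguments lead to the exponent $2s/p-d$, which corresponds to the threshold of Agranovsky and Narayanan [**1**] and gives nothing when $p\geqslant 2s/d$. In the uniform norm, van Nuland [**16**] showed that a bump can even be approximated on all of $\mathbb R^s$. Our main tool between these extremes is a Fourier multiplier that vanishes near an arbitrary arrangement of subspaces (Lemma 4.6).

## 2. Preliminaries

Throughout, $1\leqslant d<s$, $2<p<\infty$ and $q=p/(p-1)$. Positive constants $c,C$ depend only on $s,d,p$ and on the activation function, when one is specified. The ball of radius $r$ about $0$ in $\mathbb R^s$ is $B(r)$. We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and $\check f$ for the inverse transform. Spheres and orthogonal groups carry their invariant probability measures.

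Let $V^p=V^{1,p}([-1,1]^s)$ be the set of functions on the cube with
$$\|f\|_p+\sum_{k=1}^s\|\partial_kf\|_p\leqslant1.$$
This is the usual Sobolev norm, as used in [**12**, Lemma 4.4]. Let $\Delta(f)$ be the diameter of the essential support of $f$, and put
$$\Lambda(f,n,t):=\big(\Delta(f)^s+n^{-s}\big)t.$$

A *ridge function* is a function in $L^p_{loc}(\mathbb R^s)$ of the form $g(Ax)$, where $A$ is a $d\times s$ matrix. Following [**6, 12**], let $\widetilde\varepsilon_n$ be the infimum of those $t$ for which every $f\in V^p$ has distance at most $1/n$, in $L^p([-1,1]^s)$, from the sums of at most $\Lambda(f,n,t)$ ridge functions. The empty sum is zero. For $\phi:\mathbb R^d\to\mathbb R$, define $\widetilde E_{\phi;n}$ in the same way, using only the ridge functions $a\phi(Ax+b)$. Thus $\widetilde\varepsilon_n\leqslant\widetilde E_{\phi;n}$.

We call a locally bounded measurable $\phi$ *admissible* if some finite linear combination $\psi$ of its translates satisfies
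$$\|\psi\|_1\neq0,\qquad|\psi(y)|\leqslant C(1+|y|)^{-2s-2}.\tag{2.1}$$

We shall use Rosenthal's inequality ([**18**]; see [**17**] for Hilbert spaces). If $Y_1,\dots,Y_J$ are independent copies of a random element $Y$ of a separable Hilbert space, then
$$\mathbb E\Big\|\frac1J\sum_iY_i-\mathbb EY\Big\|^p\leqslant C\Big(J^{1-p}\,\mathbb E\|Y\|^p+J^{-p/2}\big(\mathbb E\|Y\|^2\big)^{p/2}\Big).\tag{2.2}$$

## 3. Main Results

We define
$$\gamma:=\max\Big\{\frac{2s}p-d,\ \frac{s-d}{p-1}\Big\},\qquad\alpha:=\min\Big\{\frac{s-1}{d(p-1)},\ \frac1{\max\{d-1,1\}}\Big\}.$$
All statements are for sufficiently large $n$. We write $a_n\approx b_n$ if $(\log n)^{-C}\leqslant a_n/b_n\leqslant(\log n)^C$.

**Theorem 3.1.** *If $\phi$ is admissible, then $\widetilde E_{\phi;n}\leqslant Cn^{s+\gamma}$.*

**Remark.** Suppose that $\phi$ is locally bounded, is not almost everywhere a polynomial, and is smooth outside a ball, where $|D^k\phi(y)|\leqslant C_k|y|^{a-|k|}$ for some $a$ and all $k$. Its finite differences of a fixed high order have the decay in (2.1), and they cannot all vanish. Hence $\phi$ is admissible. This covers the four examples of [**12**], namely the squashing function, generalised multiquadrics, the Gaussian and thin plate splines. It also covers the ReLU and its powers.

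**Theorem 3.2.** *We have*
$$\widetilde\varepsilon_n\geqslant c\,n^s\max\big\{n^{2s/p-d},\ n^\alpha(\log n)^{-C}\big\}.$$

This theorem places no restriction on the weights, and the activation functions may depend on the target. Since
$$\frac{2s}p-d-\frac{s-d}{p-1}=\frac{(p-2)(s-dp)}{p(p-1)},$$
comparing the two theorems gives the following.

**Corollary.** *Let $\phi$ be admissible. Then $\widetilde\varepsilon_n\approx\widetilde E_{\phi;n}\approx n^{s+\gamma}$ in each of these cases:*

1. *$d=1$;*
2. *$d=s-1$ and $p\geqslant s-1$;*
3. *$p\leqslant s/d$, where the order is exact up to constant factors.*

*In particular, this holds for all $d<s\leqslant3$ and all $2<p<\infty$.*

The next theorem shows that the formula does not hold in general, and that $\alpha$ can be the true exponent when $\alpha<\gamma$.

**Theorem 3.3.** *If $s=4$, $d=2$ and $p\geqslant4$, then $\widetilde\varepsilon_n\approx n^{4+3/(2p-2)}$.*

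Here $\gamma=2/(p-1)$. We do not know whether the usual activation functions attain the order in Theorem 3.3. For the triples $(s,d,p)$ not covered above, all of which have $d\geqslant2$ and $s\geqslant4$, we obtain only the bounds of Theorems 3.1 and 3.2.

## 4. Proofs

We begin with a normalisation used in both upper bounds. Let $f\in V^p$, let $N$ be large, and put $D=C(\Delta(f)+1/N)$, so that $2/N\leqslant D\leqslant C$. Then $f$ extends to a function on $\mathbb R^s$ with $\|\nabla f\|_p\leqslant C$, supported in a ball of radius $D$ centred in the cube. If $\Delta(f)<1$, reflect $f$ in the faces that its support meets and extend by zero. Otherwise use a standard extension.

After a translation, the support lies in $B(D)$ and the cube lies in $B:=B(2\sqrt s)$. The inequalities of Hölder and Poincaré give
$$\|\nabla f\|_1\leqslant CD^{s/q},\qquad\|\nabla f\|_2\leqslant CD^{s/2-s/p},\qquad\|f\|_1\leqslant CD^{1+s/q}.\tag{4.1}$$

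Let $dA$ be the invariant probability measure on the $d\times s$ matrices with orthonormal rows. The first lemma is a form of the ridgelet reproducing formula [**4**].

**Lemma 4.1.** *Let $\psi$ satisfy (2.1). There is a real function $\eta=(\nabla^2)^{s+1}\eta_0$, with $\eta_0\in C_c^\infty(\mathbb R^d)$, such that the kernels*
$$\Theta(x)=\int(\psi*\eta)(Ax)\,dA,\qquad\Theta_t=t^{-s}\Theta(\cdot/t)$$
*satisfy, for every $f$ as above,*
$$f=\int_0^\infty f*\Theta_t\,\frac{dt}t,\qquad\|f*\Theta_t\|_p\leqslant C\min\{t,t^{-s/q}\}.$$

**Proof:** Since $A^{\top}\zeta$ is uniformly distributed on the sphere of radius $|\zeta|$, we have
$$\hat\Theta(\xi)=c|\xi|^{d-s}\int_{S^{d-1}}(\hat\psi\hat\eta)(|\xi|\omega)\,d\omega.$$
The function $\hat\psi$ has $s+2$ bounded continuous derivatives, and $\hat\eta$ is a Schwartz function vanishing to order $2s+2$ at $0$. Hence $\hat\Theta$ has $s+2$ integrable derivatives and $\hat\Theta(0)=0$. Thus $|\Theta(x)|\leqslant C(1+|x|)^{-s-2}$ and $\int\Theta=0$, which gives the norm estimate and its analogue in $L^2$. Finally, for $\xi\ne0$,
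$$\int_0^\infty\hat\Theta(t\xi)\frac{dt}t=\pm c\int\hat\psi(\zeta)|\zeta|^{s+2}\hat\eta_0(\zeta)\,d\zeta.$$
The right side is real, and it does not vanish for all $\eta_0$ because $\psi\neq0$. We choose $\eta_0$ so that it equals $1$. ∎

We now sample this formula at random, as in [**2**], but with a density adapted to the square of the coefficient.

**Proof of Theorem 3.1:** For $z=(t,A,b)$, put $d\mu=t^{-1}dt\,dA\,db$ and
$$\psi_z(x)=\psi(Ax/t-b),\qquad a(z)=t^{-s}\int f(y)\eta(b-Ay/t)\,dy.$$
By Lemma 4.1, $f_N:=\int_{t\geqslant1/N}a(z)\psi_z\,d\mu$ satisfies $\|f-f_N\|_p\leqslant C/N$. The integral may be restricted to
$$X=\{z:\ t\geqslant1/N,\ |b|\leqslant C\max\{D,t\}/t\}.$$

Let $\Omega(r)=r^{d-s}\int_{S^{d-1}}|\hat\eta(r\omega)|^2d\omega$. Plancherel's theorem in $b$ gives
$$\iint a^2\,dA\,db=ct^{-s}\int|\hat f(\xi)|^2\Omega(t|\xi|)\,d\xi.$$
Using $t^{-s}\leqslant N^{s-2}t^{-2}$ and (4.1), we obtain
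$$\int_Xa^2d\mu\leqslant CN^{s-2}\|\nabla f\|_2^2\leqslant C\sigma^2,\qquad\sigma:=N^{-1}(ND)^{s/2}D^{-s/p}.$$

Let $w$ be the probability density on $X$ proportional to the function that equals $a^2/\sigma^2+(ND)^{-d}$ for $t\leqslant D$ and $(D/t)^s$ for $t>D$. That function has integral at most $C$. For $t>D$, (4.1) gives $|a|\leqslant C\sigma(D/t)^s$.

Choose $z$ with density $w$ and set $Y=a(z)\psi_z/w(z)$. Then $\mathbb EY=f_N$ and $|Y|\leqslant C\sigma(ND)^{d/2}$. Moreover, $a^2/w\leqslant C\sigma^2\min\{1,(D/t)^s\}$.

The set of $A$ with $|Ax|\leqslant r$ has measure at most $C(r/|x|)^d$. With $\rho=\max\{D,t\}$, it follows that
$$\iint_{|b|\leqslant C\rho/t}\psi_z(x)^2\,db\,dA\leqslant C\int(1+|Ax|/\rho)^{-d-1}dA\leqslant C(1+|x|/\rho)^{-d}.$$
Integrating in $t$ and using $d<s$, we get
$$\mathbb EY(x)^2\leqslant C\sigma^2\log(ND)\,(1+|x|/D)^{-d}.$$

Take $J=\lceil(ND)^sN^\gamma\rceil$. Since $|Y|^p\leqslant\|Y\|_\infty^{p-2}Y^2$ and $\int_B(1+|x|/D)^{-d}dx\leqslant CD^d$,
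$$J^{1-p}\int_B\mathbb E|Y|^p\leqslant CN^{-p}N^{s-d-\gamma(p-1)}(ND)^{-(s-d)p/2}\log(ND)\leqslant CN^{-p}.$$
Since $\gamma>0$ and $\gamma\geqslant2s/p-d$, we have $\int_B(1+|x|/D)^{-dp/2}dx\leqslant CD^{s-\gamma p/2}$. Therefore
$$J^{-p/2}\int_B(\mathbb EY^2)^{p/2}\leqslant CN^{-p}\big((ND)^{-\gamma}\log(ND)\big)^{p/2}\leqslant CN^{-p}.$$

Apply (2.2) at each $x$ and integrate. Some average of $J$ values of $Y$ is then within $C/N$ of $f$ in $L^p(B)$. With $N=Cn$ the error is at most $1/n$, and the network has at most $CJ\leqslant\Lambda(f,n,Cn^{s+\gamma})$ neurons. ∎

Five lemmas are needed for Theorem 3.2. In them, $R$ is a large odd integer and $G=G_1+\dots+G_m$ is a sum of $m\geqslant1$ ridge functions. Each $G_j$ is invariant under translation by a subspace $W_j$ of dimension $s-d$. Let $Q_j$ be the orthogonal projection onto $W_j$.

The first lemma combines a property of ridge polynomials going back to Logan and Shepp [**14**] with the translation argument of Borwein and Erdélyi [**3**].

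**Lemma 4.2.** *There is a polynomial $P$, depending only on $R$ and $s$, such that $P\geqslant c$ on $B(1)$, $\|P\|_{L^q(B(R))}\leqslant C$, and*
$$\Big|\int_{B(R)}GP\Big|\leqslant Cm^{1/2}R^{d/2-s/p}\|G\|_{L^p(B(R))}.$$

**Proof:** Take
$$P(x)=\prod_{i=1}^s\Big(\frac{\sin(R\arcsin(x_i/R))}{x_i}\Big)^{2s}.$$
Its degree is at most $K=2s^2R$. We have $P\geqslant c$ on $B(1)$, and $0\leqslant P\leqslant\prod_i\min\{1,|x_i|^{-2s}\}$ on $B(R)$.

Let $\Pi$ be the orthogonal projection of $L^2(B(R))$ onto the polynomials of degree at most $K$. Averaging over the sections of $B(R)$ parallel to $W_j$ is also an orthogonal projection. In coordinates $(y,z)\in W_j^\perp\times W_j$, it maps $y^kz^l$ to a multiple of $y^k(R^2-|y|^2)^{|l|/2}$, and to zero if $|l|$ is odd. It therefore commutes with $\Pi$. Hence $\Pi G$ lies in the sum $\mathcal V$ of the spaces of $W_j$-invariant polynomials of degree at most $K$. This space is translation invariant and has dimension at most $CmR^d$.

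Let $(e_k)$ be an orthonormal basis of $\mathcal V$ in $L^2(B(R/4))$. At some $y\in B(R/4)$ we have $\sum_ke_k(y)^2\leqslant CmR^{d-s}$, and this bounds evaluation at $y$. Applying the bound to translates of $\Pi G$ gives
$$|\Pi G(x)|\leqslant C(mR^{d-s})^{1/2}\|G\|_{L^2(B(R))},\qquad|x|\leqslant R/2.$$
Now $\int GP=\int(\Pi G)P$. Also $\|P\|_{L^1(B(R))}\leqslant C$, and $P\leqslant CR^{-2s}$ on $B(R)\setminus B(R/2)$. Thus $|\int GP|\leqslant C(mR^{d-s})^{1/2}\|G\|_{L^2(B(R))}$, and Hölder's inequality finishes the proof. ∎

The second lemma locates the Fourier transform of $G$ without any bound on the individual $G_j$. It uses the iterated differences of [**12**, Lemma 4.3], with steps chosen according to the frequency.

**Lemma 4.3.** *There is $\chi\in C_c^\infty(B(R))$, with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $B(R/4)$, such that*
$$\Sigma(\xi):=\sum_j|Q_j\xi|^{-1}\leqslant\frac{cR}{\log R}\quad\Longrightarrow\quad|\widehat{\chi G}(\xi)|\leqslant CR^{-1}\|G\|_{L^p(B(R))}.$$

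**Proof:** Let $K=\lceil(s+1)\log R\rceil$. Let $\rho$ be a smooth probability density supported in $B(R/(4K))$ with $\|\nabla\rho\|_1\leqslant CK/R$, and put $\chi=1_{B(R/2)}*\rho^{*K}$.

The function $G_j(x)e^{-ix\cdot\xi}$ changes sign under translation by $w_j=\pi Q_j\xi/|Q_j\xi|^2$. Let $\nu$ be the distribution of $\sum_j\pm w_j/2$ with independent fair signs. It is symmetric, it is supported in $B(2\Sigma(\xi))$, and convolution with it annihilates $G(x)e^{-ix\cdot\xi}$. Hence $\widehat{\chi G}(\xi)$ is unchanged if $\chi$ is replaced by
$$\chi'=1_{B(R/2)}*(\rho-\nu*\rho)^{*K}.$$
If $c$ is small, then $\chi'$ is supported in $B(R)$ and $\|\rho-\nu*\rho\|_1\leqslant CK\Sigma(\xi)/R\leqslant1/e$. So $|\chi'|\leqslant R^{-s-1}$, and the estimate follows. ∎

We next thicken the subspaces $W_j^\perp$ by random amounts, so that a region near many of them is covered by one of them. This is in the spirit of random sampling in computational geometry [**7**]. Let $\delta>0$ be small, and put $\ell=\log(1/\delta)$ and $c_0=(1+4d)^{-1/2}$. In Lemmas 4.4–4.6 we assume that
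$$m\delta^\alpha\ell\leqslant c\tag{4.2}$$
with a sufficiently small $c$. In particular, $m\delta\leqslant1$.

**Lemma 4.4.** *There are radii $r_j\geqslant\delta$ with $\sum_jr_j^\alpha\leqslant Cm\delta^\alpha\ell$ such that the maps $L_j=Q_j/r_j$ have the following property. For every $s\times s$ matrix $T$ of operator norm at most $1$,*
$$\min_j\|L_jT\|\geqslant c_0\quad\Longrightarrow\quad\sum_j\|L_jT\|^{-\alpha}\leqslant C\ell^2.\tag{4.3}$$

**Proof:** Let $r_j=\delta\tau_j^{-1/\alpha}$, where the $\tau_j$ are independent and uniform on $(0,1)$. With probability at least $3/4$, all $\tau_j$ exceed $1/(4m)$. Markov's inequality for the truncated sum then shows that $\sum_j\tau_j^{-1}\leqslant4m\log(4m)$ with probability at least $1/2$.

Fix a matrix $T$ with all $Q_jT\neq0$. Then $X_j:=\|L_jT\|^{-\alpha}=x_j/\tau_j$, where $x_j$ is not random. If $x_j\leqslant1$, then $\mathbb P(X_j>1)=x_j$ and $\mathbb E[X_j1_{\{\delta<X_j\leqslant1\}}]\leqslant x_j\ell$. As $e^y\leqslant1+2y$ on $[0,1]$,
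$$\mathbb E\Big[1_{\{X_j\leqslant1\}}\exp\Big(\frac{X_j1_{\{X_j>\delta\}}}{2\ell}\Big)\Big]\leqslant1.$$
This is trivially true if $x_j>1$. By independence and $m\delta\leqslant1$,
$$\mathbb P\Big(\max_jX_j\leqslant1,\ \sum_jX_j>1+2(s^2+1)\ell^2\Big)\leqslant\delta^{s^2+1}.$$

The matrices of norm at most $2/c_0$ have a $\delta$-net with at most $(C/\delta)^{s^2}$ elements. We may therefore choose radii satisfying the first estimate for which the last event occurs at no point of the net. Given $T$ as in (4.3), take $T'$ in the net within $\delta$ of $2T/c_0$. Since $\|L_j\|\leqslant1/\delta$, we have $1\leqslant\|L_jT'\|\leqslant3\|L_jT\|/c_0$ for all $j$. This proves (4.3). ∎

Fix a nonzero even $\theta\in C_c^\infty(\{1/2<|\xi|<1\})$ with $0\leqslant\theta\leqslant1$. Fix a smooth radial $\beta$ with $1_{B(1)}\leqslant\beta\leqslant1_{B(2)}$. For $I\subset\{1,\dots,m\}$, define
$$\beta_j(\xi)=\beta(L_j\xi),\qquad M(I)=\prod_{j\in I}(1-\beta_j),\qquad M=M(\{1,\dots,m\}).$$
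We shall expand $\theta M$ into functions adapted to ellipsoids.

For a sequence of indices $\mathbf i=(i_1,\dots,i_h)$, put
$$\|\xi\|_{\mathbf i}^2=|\xi|^2+\sum_l|L_{i_l}\xi|^2,\qquad T_{\mathbf i}=\Big(\mathrm{Id}+\sum_lL_{i_l}^2\Big)^{-1/2},\qquad v(\mathbf i)=\det T_{\mathbf i},$$
$$\lambda_{\mathbf i}(j)=\|L_jT_{\mathbf i}\|=\max_{\xi\neq0}\frac{|L_j\xi|}{\|\xi\|_{\mathbf i}}.$$
Extending $\mathbf i$ can only decrease $\lambda_{\mathbf i}(j)$.

Let $\Gamma>1$ be a large constant depending only on $s$. We define recursively certain sequences, called *chains*, each with a set $I_{\mathbf i}$ of indices. The empty sequence is a chain, and $I_\emptyset=\{1,\dots,m\}$. Given a chain $\mathbf i$, let
$$I'_{\mathbf i}=\{j\in I_{\mathbf i}:\lambda_{\mathbf i}(j)\leqslant\Gamma\},\qquad I''_{\mathbf i}=I_{\mathbf i}\setminus I'_{\mathbf i}.$$
Order $I''_{\mathbf i}$ by increasing $\lambda_{\mathbf i}$, breaking ties arbitrarily. For each $j\in I''_{\mathbf i}$, the extended sequence $\mathbf ij$ is a chain, and $I_{\mathbf ij}$ consists of the elements of $I''_{\mathbf i}$ that precede $j$.

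By (4.2) and Lemma 4.4, all $r_j<1/\Gamma$, so $I'_\emptyset$ is empty. Put
$$u_\emptyset=\theta,\qquad u_{\mathbf ij}=u_{\mathbf i}\,\beta_j\,M(I'_{\mathbf ij}),$$
and let $U_h$ be the sum of $u_{\mathbf i}$ over the chains of length $h$. Telescoping the product $M(I''_{\mathbf i})$ gives
$$u_{\mathbf i}M(I''_{\mathbf i})=u_{\mathbf i}-\sum_{j\in I''_{\mathbf i}}u_{\mathbf ij}M(I''_{\mathbf ij}).\tag{4.4}$$
By iteration, $\theta M=\sum_{h\geqslant0}(-1)^hU_h$.

For a chain $\mathbf i$, let $\mathbf i_l$ be its initial segment of length $l$, and write $\lambda_l=\lambda_{\mathbf i_{l-1}}(i_l)$. The construction ensures that
$$\lambda_l>\Gamma,\qquad|L_{i_k}\xi|\leqslant\lambda_l\|\xi\|_{\mathbf i_{l-1}}\quad\text{for }k\geqslant l.\tag{4.5}$$

**Lemma 4.5.** *Let $\mathbf i$ be a chain of length $h\geqslant1$ with $u_{\mathbf i}\not\equiv0$. Then:*

(a) *$h\leqslant d$;*

(b) *$v(\mathbf i)^{q-1}\leqslant(\lambda_1\cdots\lambda_h)^{-\alpha}$;*

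(c) *$\lambda_{\mathbf i}(j)\geqslant c_0$ for all $j$, and $\sum_{j=1}^m\lambda_{\mathbf i}(j)^{-\alpha}\leqslant C\ell^2$;*

(d) *$\|\check u_{\mathbf i}\|_1\leqslant C\ell^{2s+2}$;*

(e) *$\int u_{\mathbf i}U_k\leqslant C\ell^{2d}v(\mathbf i)$ for $0\leqslant k\leqslant d$.*

**Proof:** Choose $\xi_0$ with $u_{\mathbf i}(\xi_0)\neq0$. Then $1/2<|\xi_0|<1$, and $|L_{i_l}\xi_0|\leqslant2$ for all $l$.

(a) Suppose that $h>d$. We choose $s+1$ vectors, arranged in blocks $0,1,\dots,d+1$. Block $0$ is $\xi_0$. Block $1$ consists of the $s-d$ vectors $r_{i_1}e$, where $e$ runs through an orthonormal basis of $W_{i_1}$. For $2\leqslant l\leqslant d+1$, block $l$ is a single vector $\xi$ with
$$|L_{i_l}\xi|=1,\qquad\|\xi\|_{\mathbf i_{l-1}}=1/\lambda_l.$$
These two identities also hold in block $1$.

Associate with $\xi_0$ the functional $\zeta\mapsto\zeta\cdot\xi_0/|\xi_0|^2$. Associate with a vector $\xi$ of block $l\geqslant1$ the functional $\zeta\mapsto L_{i_l}\zeta\cdot L_{i_l}\xi$. Consider the matrix of the values of all these functionals at all these vectors. Its diagonal blocks are identity matrices. A functional of block $k$ at a vector of block $l$ has modulus at most $2/\Gamma$ if $k<l$. It has modulus at most $2$ if $k>l$, by (4.5) and the choice of $\xi_0$.

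The matrix is thus within $C/\Gamma$ of a bounded unitriangular matrix, so it is invertible when $\Gamma$ is large. This is impossible for $s+1$ vectors in $\mathbb R^s$.

(b) We have $v(\mathbf i_1)\leqslant\lambda_1^{-(s-d)}$. With $T=T_{\mathbf i_{l-1}}$,
$$v(\mathbf i_l)/v(\mathbf i_{l-1})=\det(\mathrm{Id}+TL_{i_l}^2T)^{-1/2}\leqslant1/\lambda_l.$$
Let $\kappa=(s-1)/d\geqslant1$, so that $s-d=\kappa+(d-1)(\kappa-1)$. Since $h\leqslant d$, and $\lambda_l\leqslant\lambda_1$ by (4.5),
$$v(\mathbf i)^{-1}\geqslant\lambda_1^{s-d}\lambda_2\cdots\lambda_h\geqslant(\lambda_1\cdots\lambda_h)^\kappa.$$
Now use $\alpha\leqslant\kappa(q-1)$.

(c) Every index $j$ falls into one of three cases.

- If $j\in I''_{\mathbf i}$, then $\lambda_{\mathbf i}(j)>\Gamma$.
- If $j\in I'_{\mathbf i_l}$ for some $l\leqslant h$, then $1-\beta_j$ is a factor of $u_{\mathbf i}$. So $|L_j\xi_0|\geqslant1$, while $\|\xi_0\|_{\mathbf i}\leqslant1/c_0$.
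- If $j\in I''_{\mathbf i_{l-1}}\setminus I_{\mathbf i_l}$ for some $l\leqslant h$, then $\lambda_{\mathbf i_{l-1}}(j)\geqslant\lambda_l$. By (4.5), $\|\xi\|_{\mathbf i}^2\leqslant(1+d\lambda_l^2)\|\xi\|_{\mathbf i_{l-1}}^2$. So $\lambda_{\mathbf i}(j)\geqslant(1+d)^{-1/2}$.

In each case $\lambda_{\mathbf i}(j)\geqslant c_0$. Apply (4.3) to $T_{\mathbf i}$.

(d) The function $u_{\mathbf i}(T_{\mathbf i}\zeta)$ is supported in $|\zeta|\leqslant1/c_0$. It is the product of $\theta(T_{\mathbf i}\zeta)$ and factors $\beta(L_jT_{\mathbf i}\zeta)$ or $1-\beta(L_jT_{\mathbf i}\zeta)$, for distinct indices $j$ with $\lambda_{\mathbf i}(j)\leqslant\Gamma$. By (c), there are at most $C\ell^2$ factors. Each takes values in $[0,1]$ and has uniformly bounded derivatives. So the derivatives of the product of order at most $s+1$ are $O(\ell^{2s+2})$. This gives the required $L^1$ bound for its inverse Fourier transform, and that norm is invariant under linear changes of variable.

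(e) The case $k=0$ is clear. Let $\mathbf j$ be a chain of length $k$, where $1\leqslant k\leqslant d-1$. In the variable $\zeta$ of (d), the support of $u_{\mathbf i}u_{\mathbf j}$ lies in a fixed ball. For each $l$, it also lies in a slab of width $4/\lambda_{\mathbf i}(j_l)$. Since $\alpha k\leqslant1$ and $\lambda_{\mathbf i}\geqslant c_0$,
$$\int u_{\mathbf i}u_{\mathbf j}\leqslant\frac{Cv(\mathbf i)}{\max_l\lambda_{\mathbf i}(j_l)}\leqslant Cv(\mathbf i)\prod_{l=1}^k\lambda_{\mathbf i}(j_l)^{-\alpha}.$$
Summing over $\mathbf j$ and using (c) proves (e) for these $k$.

For a chain $\mathbf j$ of length $d$, (a) and (4.4) give $u_{\mathbf j}M(I''_{\mathbf j})=u_{\mathbf j}$. Applying (4.4) to the chains of length $d-1$ now yields $U_d\leqslant U_{d-1}$, which settles $k=d$. ∎

We add up the expansion by interpolating between $L^1$ and $L^2$, as Guo, Iosevich, Zhang and Zorin-Kranich [**11**] did for a neighbourhood of the moment curve.

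**Lemma 4.6.** *We have*
$$\big\|\big(\theta(1-M)\big)^\vee\big\|_q^q\leqslant C\ell^Cm\delta^\alpha.$$
*Moreover, $\Sigma(\xi)\leqslant C\ell^2/\delta$ whenever $\theta(\xi)M(\xi)\neq0$.*

**Proof:** We have $\theta(1-M)=\sum_{h=1}^d(-1)^{h+1}U_h$, and $c\delta^s\leqslant v(\mathbf i)\leqslant1$. Divide the nonempty chains with $u_{\mathbf i}\not\equiv0$ into $O(\ell)$ classes. In each class the length is fixed and $v\leqslant v(\mathbf i)<2v$ for some $v$.

Let $U$ be the sum of $u_{\mathbf i}$ over a class with $K$ members. By Lemma 4.5(d) and (e), $\|\check U\|_1\leqslant C\ell^CK$ and $\|\check U\|_2^2\leqslant C\ell^CKv$. Therefore
$$\|\check U\|_q^q\leqslant\|\check U\|_1^{2-q}\|\check U\|_2^{2q-2}\leqslant C\ell^CKv^{q-1}\leqslant C\ell^C\sum_{\mathbf i}(\lambda_1\cdots\lambda_h)^{-\alpha},$$
where the last step uses (b). Sum successively over $i_h,\dots,i_2$, applying (c) to the initial segments. What remains is $\sum_jr_j^\alpha\leqslant Cm\delta^\alpha\ell$. Adding the classes proves the first assertion.

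If $\theta(\xi)M(\xi)\neq0$, then $|L_j\xi|\geqslant1$ for all $j$. Apply (4.3) to the matrix with first column $\xi$ and all other columns zero. As $\alpha\leqslant1$,
$$\delta\Sigma(\xi)\leqslant\sum_j|L_j\xi|^{-1}\leqslant\sum_j|L_j\xi|^{-\alpha}\leqslant C\ell^2.\qquad∎$$

**Proof of Theorem 3.2:** Fix a nonzero $F\in C_c^\infty(B(1))$ with $F\geqslant0$. We claim that there is $c_1>0$ such that, for large $R$,
$$\|F-G\|_{L^p(B(R))}\leqslant c_1\quad\Longrightarrow\quad m\geqslant c\max\{R^{2s/p-d},R^\alpha(\log R)^{-C}\}.\tag{4.6}$$
Assume the inequality on the left. Then $\|G\|_{L^p(B(R))}\leqslant C$, and a small $c_1$ excludes the empty sum. Since $\theta$ is even, nonnegative and supported in $B(1)$, we have $\check\theta>0$ on $B(1)$. For small $c_1$, Hölder's inequality now gives
$$\int_{B(R)}GP\geqslant c,\qquad\int\chi G\check\theta\geqslant c.$$
The first inequality and Lemma 4.2 show that $m\geqslant cR^{2s/p-d}$.

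Next take $\delta=R^{-1}\log^4R$. If (4.2) fails, the other bound in (4.6) already holds. Otherwise, Lemma 4.6 gives $\Sigma(\xi)\leqslant CR/\log^2R$ wherever $\theta M\neq0$, so Lemma 4.3 applies there. Splitting $\theta=\theta M+\theta(1-M)$, we obtain
$$c\leqslant\int\chi G\check\theta\leqslant CR^{-1}+C(\ell^Cm\delta^\alpha)^{1/q}.$$
This proves (4.6).

For a small $c_2$, the function $f(x)=c_2R^{s/p-1}F(Rx)$ belongs to $V^p$, and $\Delta(f)\leqslant2/R$. Let $R$ be the largest odd integer not exceeding $c_1c_2n/2$. After rescaling, any approximation of $f$ with error at most $2/n$ satisfies the left side of (4.6). Hence, for every $t$ allowed in the definition of $\widetilde\varepsilon_n$, the number $((2/R)^s+n^{-s})t$ is at least the lower bound in (4.6). Since $R\asymp n$, the theorem follows. ∎

For Theorem 3.3, let $s=4$ and $p\geqslant4$. Put $m=\lceil N^{3/(2p-2)}\rceil$, and write $\lessapprox$ for an inequality up to a factor $C(\log N)^C$. We have
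$$m^{2p-2}\geqslant N^3,\qquad m^{3p/2-1}\geqslant N^2,\qquad m^p\geqslant N^{4-p/2},\tag{4.7}$$
the last because $(p-2)(p-4)\geqslant0$. Consequently,
$$\int_{B(CN)}\Big((1+|x|)^{-p}+m^{-p}(1+|x|)^{-p/2}\Big)dx\lessapprox1.\tag{4.8}$$

Identify $\mathbb R^4$ with the $2\times2$ matrices. The unit vectors $ab^\top$, with $a,b\in S^1$, lie on the quadric $\det=0$. Fixing either $a$ or $b$ confines them to a plane.

Choose independently and uniformly $O\in O(4)$ and $a_1,\dots,a_m,b_1,\dots,b_m\in S^1$. For a continuous function $g$ on $S^3$, put $H(a,b)=g(O(ab^\top))$ and
$$\mathcal Qg=\frac1m\sum_i\int H(a_i,b)\,db+\frac1m\sum_j\int H(a,b_j)\,da-\frac1{m^2}\sum_{i,j}H(a_i,b_j).$$
This is a randomised form of Gordon's blending rule [**10**]. Averaging over $O$ gives $\mathbb E\mathcal Qg=\int_{S^3}g$. Also
$$\mathcal Qg=\iint H-\frac1{m^2}\sum_{i,j}H^\circ(a_i,b_j),\tag{4.9}$$
where $H^\circ=H-\int H\,da-\int H\,db+\iint H$ has mean zero in each variable.

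For a $2\times2$ matrix $X$, we shall use the estimates
$$\int1_{\{|a^\top Xb|\leqslant C\}}db\leqslant\frac C{1+|X^\top a|},\qquad\int\frac{da}{1+|X^\top a|}\leqslant\frac{C\log(2+|X|)}{1+|X|}.\tag{4.10}$$
The second holds because $|X^\top a|\geqslant|X|\,|a\cdot e|/\sqrt2$ for a leading singular vector $e$.

**Lemma 4.7.** *Let $k\in C_c^\infty(\mathbb R)$, and let $Z(x)=\mathcal Q[\omega\mapsto\omega\,k(\omega\cdot x)]$, taken componentwise. Then $\mathbb E\int_{B(CN)}|Z|^p\lessapprox1$.*

**Proof:** Fix $O$ and one component. With $X=O^{-1}x$, we have $|H(a,b)|\leqslant C1_{\{|a^\top Xb|\leqslant C\}}$.

Apply (2.2) to the double sum in (4.9), first in the $a_i$. Then apply it to each resulting term in the $b_j$, with values in $\mathbb R$ and in $L^2(da)$ respectively. Centring increases each mixed norm by a factor of at most $4$, so
$$\mathbb E\Big|\frac1{m^2}\sum H^\circ(a_i,b_j)\Big|^p\leqslant C\Big(m^{2-2p}\|H\|_p^p+m^{1-3p/2}\big(\|H\|^p_{L^p_aL^2_b}+\|H\|^p_{L^p_bL^2_a}\big)+m^{-p}\|H\|_2^p\Big).$$

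Integrate over $|X|\leqslant CN$. The integral of $\|H\|_p^p$ is at most $CN^3$. For fixed $a$, the map $X\mapsto X^\top a$ is an orthogonal projection onto a copy of $\mathbb R^2$. By (4.10) and symmetry, each mixed norm therefore contributes at most
$$CN^2\int_{y\in\mathbb R^2,\,|y|\leqslant CN}(1+|y|)^{-p/2}dy\lessapprox N^2.$$
These terms are controlled by (4.7). Finally, (4.10) gives $\|H\|_2^2+|\iint H|\lessapprox(1+|X|)^{-1}$. So (4.8) controls the last term above and the first term of (4.9). ∎

**Proof of Theorem 3.3:** The lower bound is Theorem 3.2. For the upper bound, normalise $f$ as in (4.1), and apply Lemma 4.1 with $1$ in place of $d$ and with $\psi\in C_c^\infty(\mathbb R)$. Then $\psi*\eta=h''$ for some $h\in C_c^\infty(\mathbb R)$. Integration by parts gives
$$f*\Theta_t(x)=\int_{S^3}g_t(\omega,x)\,d\omega,\qquad g_t(\omega,x)=t^{-3}\int\omega\cdot\nabla f(y)\,h'\Big(\frac{\omega\cdot(x-y)}t\Big)dy.$$
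Define
$$Y_t(x)=\mathcal Qg_t(\cdot,x),\qquad Y=\int_{1/N}^NY_t\,\frac{dt}t.$$
By Lemma 4.1, $\|f-\mathbb EY\|_p\leqslant C/N$.

The function $g_t(\omega,x)$ depends on $x$ only through $\omega\cdot x$. Thus, with $X=O^{-1}x$, the terms of $Y$ that involve $a_i$ depend only on $X^\top a_i$. Each remaining term depends only on some $Xb_j$. Hence $Y$ is a sum of $2m$ ridge functions with $d=2$.

We average $J=\lceil(ND)^4\rceil$ independent copies of $Y$, and estimate the two terms of (2.2) for each $t\in[1/N,N]$. With $k=h'$ in Lemma 4.7, we have $Y_t(x)=t^{-3}\int\nabla f(y)\cdot Z((x-y)/t)\,dy$. Minkowski's inequality and (4.1) give
$$J^{-1/q}\Big(\mathbb E\int_B|Y_t|^p\Big)^{1/p}\lessapprox(ND)^{-4/q}\,t\,(D/t)^{4/q}=t(Nt)^{-4/q}\leqslant\frac1N.\tag{4.11}$$

For the second term, put $D_t=D+t$ and $w(x)=(1+|x|/D_t)^{-1}$. Given $O$, the summands $H^\circ(a_i,b_j)$ are centred and uncorrelated. Also $g_t(\omega,x)=0$ unless $|\omega\cdot x|\leqslant CD_t$. By (4.9), the Cauchy–Schwarz inequality and (4.10),
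$$\mathbb EY_t(x)^2\lessapprox\big(w(x)+m^{-2}\big)\int_{S^3}g_t(\omega,x)^2d\omega,\qquad x\in B.$$

By the Funk–Hecke formula, the operator on $L^2(S^3)$ with kernel $h'(\rho\,\omega\cdot u)$ has the eigenvalues
$$\frac2{\pi l}\int_0^\pi h'(\rho\cos\vartheta)\sin l\vartheta\,\sin\vartheta\,d\vartheta=\frac2{\pi\rho}\int_0^\pi h(\rho\cos\vartheta)\cos l\vartheta\,d\vartheta,\qquad l\geqslant1.$$
Its norm is therefore at most $C(1+\rho)^{-2}$. Write $y=x-ru$ in the definition of $g_t$, and use the Cauchy–Schwarz inequality in $r$. This gives
$$\int_{S^3}g_t(\omega,x)^2d\omega\leqslant Ct^{-2}\|\nabla f\|_2^2\int_{r>0,\ |r-|x||\leqslant D}\frac{dr}{t+r}\lessapprox t^{-2}D^{4-8/p}w(x).$$
By (4.8), $\int_B(w^2+m^{-2}w)^{p/2}\lessapprox D_t^4$. Since $D_t/D\leqslant2Nt$ and $p\geqslant4$,
$$J^{-1/2}\Big(\int_B(\mathbb EY_t^2)^{p/2}\Big)^{1/p}\lessapprox\frac1{N^2t}\Big(\frac{D_t}D\Big)^{4/p}\leqslant\frac2N.\tag{4.12}$$

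Combine (2.2), (4.11) and (4.12), and integrate against $dt/t$ using Minkowski's inequality. We find a sum of $2mJ$ ridge functions within $C(\log N)^C/N$ of $f$ in $L^p(B)$. Take $N=n(\log n)^{C'}$ with $C'$ large. Then the error is at most $1/n$, and
$$2mJ\leqslant\Lambda\big(f,n,n^{4+3/(2p-2)}(\log n)^C\big).\qquad∎$$
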